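# Approximation Schemes for Joint Power, Rate, and Base-Station Assignment in Planar CDMA Downlinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee, Mazumdar, and Shroff gave a power and rate allocation for one CDMA cell that loses at most the throughput of one mobile, together with a heuristic for base-station assignment. We prove a guarantee for the whole network. We assume that the nodes lie in the plane, that path loss follows a power law without shadowing, and that any base-station may serve any mobile. For every fixed $\varepsilon>0$, we compute powers, rates, and an assignment that achieve a fraction $1-\varepsilon$ of the optimal throughput. With a power limit at each base-station, the time is $n^{O(\log\log n)}$, where $n$ bounds the number of nodes, their integer coordinates, and the power-to-noise ratio. With one power budget shared by the base-stations, the time is polynomial. No minimum SINR, node density bound, or large-system limit is assumed. The polynomial bound rests on a localization theorem for near-optimal assignments. If the assignment is prescribed instead, it is NP-hard to come arbitrarily close to the optimum.**

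***Index Terms*—Approximation schemes, base-station assignment, CDMA networks, nonconvex optimization, power and rate allocation.**

## I. Introduction

The throughput of a CDMA downlink depends on which base-station serves each mobile, on the power spent on that mobile, and on its data rate. Interference couples these choices across cells. Spreading adds a further difficulty: a mobile can be served at a very low signal to interference and noise ratio (SINR), so arbitrarily many links can share one area.

Lee, Mazumdar, and Shroff [1], building on [2], treat a single cell with fixed intercell interference. Their pricing algorithm loses at most the utility of one mobile, and it is asymptotically optimal if the optimum grows without bound. For several cells, they fix every base-station at full power and reassign mobiles by a rule for which no guarantee is proved. Udell and Boyd [3] and Bi and Tang [4] sharpen additive bounds of this kind for separable problems. The network problem is no longer separable once the total powers of the base-stations can vary.

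For arbitrary path gains, Hong and Garcia [5] and Sun *et al.* [6] show that related joint assignment problems are NP-hard. Qian *et al.* [7] optimize the powers of prescribed links globally, without a polynomial time bound. The closest guarantees that we know also concern prescribed links. Kesselheim [8] obtains a logarithmic ratio with flexible rates, provided that utilities vanish below SINR one. Halldórsson and Tonoyan obtain an iterated-logarithmic ratio for uniform rates [9] and a doubly logarithmic ratio for variable rates [10]. These ratios are measured in the spread of link lengths and rates, and they also require SINR thresholds bounded from below. The results of [8]–[10] allow more general metrics than ours, but they do not cover assignment or the low-SINR regime.

In this paper, we extend the guarantee of [1] from one cell to a planar network with power-law path loss and free assignment. We also replace its one-mobile error by an arbitrarily small relative error on every instance. The time is $n^{O(\log\log n)}$ under the power limits of [1] (Theorem 1) and polynomial under a shared budget (Theorem 2). We know of no earlier approximation scheme for either problem.

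The main obstacle is the unbounded number of weak links, whose serving base-station supplies only a small part of the received power. For Theorem 1, we count these links without recording their endpoints. For Theorem 2, we reroute them along coalescing random paths, so that the long links of any region use a bounded number of base-stations (Theorem 3). Both arguments use the freedom of assignment, and Proposition 7 shows that this freedom matters.

Several tools are borrowed. Dynamic programming on a shifted quadtree is due to Arora [11], and the grouping of distant sources to Greengard and Rokhlin [12]. We also use Chan's deterministic shifts [13], heavy paths [14], encoding by differences as in [15], and the rounding of counts by discarding items as in [16].

Section II gives the model. Section III states the main results and the algorithm, which is analyzed in Section IV. Section V treats the structure of assignments, and Section VI concludes. The longer proofs are in the appendices.

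## II. System Model

There are $B$ base-stations at points $y_h$ and $M$ mobiles at points $x_i$. These are distinct integer points of $[0,\Delta)^2$. The path gain is
$$G_{ih}=|x_i-y_h|^{-\alpha}\le 1$$
for a fixed $\alpha>0$. This is the propagation model of the multi-cell experiments in [1].

An *allocation* selects some mobiles and gives each selected mobile $i$ one base-station $h(i)$, a power $P_i>0$, and a rate $0<R_i\le R_i^{\max}$. The pair $(i,h(i))$ is a *link*. Write
$$Q_h=\sum_{i:h(i)=h}P_i,\qquad J_i=\sum_{g\ne h(i)}G_{ig}Q_g .$$
With $h=h(i)$, the SINR of mobile $i$ is
$$\sigma_i=\frac{G_{ih}P_i}{\theta G_{ih}(Q_h-P_i)+J_i+N_i},\tag{1}$$
where $\theta\in[0,1]$ is the orthogonality factor and $N_i>0$ is the background noise.

The expected throughput of mobile $i$ is $R_if_i(W\sigma_i/R_i)$, where $W$ is the chip rate and $f_i$ is the packet success probability. We assume only that $f_i$ is continuous and nondecreasing, with $f_i(0)=0$. The rate of a mobile affects no other mobile, so we define
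$$u_i(\sigma)=\max_{0<R\le R_i^{\max}}Rf_i(W\sigma/R).$$
The throughput of an allocation $Y$ is $U(Y)=\sum_i u_i(\sigma_i)$, summed over the selected mobiles.

Running times count arithmetic operations, comparisons, real powers, and evaluations of $u_i$ with a maximizing rate. The last operation is the subject of [1, Proposition 2].

*Remark 1:* Adding mobiles need not make a one-mobile error bound negligible. Suppose that $\theta>0$, $R_i^{\max}\le\bar R$, and $f_i(\gamma)\le c_0\gamma$. A mobile with a fraction $x$ of its cell's power has throughput at most
$$\min\Big\{\bar R,\frac{c_0Wx}{\theta(1-x)}\Big\}\le x\Big(\bar R+\frac{c_0W}{\theta}\Big),$$
as is seen by averaging the two terms with weights $x$ and $1-x$. The throughput of a cell is therefore bounded independently of $M$.

## III. Joint Resource Allocation

We maximize $U$ over all allocations under one of two constraints:
$$\text{(A)}\quad Q_h\le P_T\ \text{ for every }h,\qquad\qquad \text{(S)}\quad \sum_hQ_h\le P_T .$$
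Problem (A) has the power limits of [1], and problem (S) has a shared budget. Let $N_{\min}=\min_iN_i$ and $\Gamma=\max\{2,P_T/N_{\min}\}$, and put
$$n=B+M+\Delta+\Gamma,\qquad n_0=B+M+\log\Delta+\log\Gamma .$$

**Theorem 1:** Fix $\alpha,\varepsilon>0$. In the model of Section II, a deterministic algorithm finds a feasible allocation for (A) with at least $1-\varepsilon$ times the optimal throughput, in time $n^{O(\log\log n)}$.

**Theorem 2:** Fix $\alpha,\varepsilon>0$. In the model of Section II, a deterministic algorithm finds a feasible allocation for (S) with at least $1-\varepsilon$ times the optimal throughput, in time polynomial in $n_0$.

For $B=1$, both problems are the single-cell problem of [1], because the noise levels can represent arbitrary transmission environments. That case can also be handled by standard knapsack methods. Our contribution is the case of arbitrary $B$.

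We take $\varepsilon$ small and prove a relative loss of $O(\varepsilon)$, with a constant that depends only on $\alpha$. Rescaling $\varepsilon$ then gives the theorems. In bounds on time and on the number of states, constants may depend on $\alpha$, $\varepsilon$, and the parameter $k$ below.

### A. Strong and Weak Links

A link is *strong* if $G_{i,h(i)}Q_{h(i)}\ge\varepsilon J_i$, and *weak* otherwise. For a weak link,
$$\sum_gG_{ig}Q_g\le(1+\varepsilon)J_i .\tag{2}$$

*Definition 1:* A set of links is *$k$-local* if, for every $s>0$ and every axis-parallel square of side $s$, the links of length at least $s$ with an endpoint in the square use at most $k$ base-stations.

**Proposition 1:**

(a) Each $u_i$ is nondecreasing, and $u_i(t\sigma)\ge tu_i(\sigma)$ for $0<t\le1$. Multiplying all powers by $t$ retains at least a fraction $t$ of the throughput.

(b) The strong links of any allocation are $k_0$-local, where $k_0=2+2\cdot3^\alpha/\varepsilon$.

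*Proof:* See Appendix I. ■

### B. The Quadtree

Choose an integer $K\ge2$ with $K=O(1/\varepsilon)$ and $(1+3/K)^\alpha\le1+\varepsilon$. Multiply all coordinates by $K+1$ and all noise levels by $(K+1)^{-\alpha}$. This changes no SINR.

Let $H$ be the least integer such that all nodes lie in $[0,2^{H-1})^2$, and let $\kappa$ be the least odd integer with $\kappa\ge4H/\varepsilon$. A *shift* adds $2^{H-1}a/\kappa$ to both coordinates of every node, for some $a\in\{0,\dots,\kappa-1\}$.

From now on, a *cell* of level $\ell\in\{0,\dots,H\}$ is a half-open dyadic square of side $2^\ell$ in the root $[0,2^H)^2$. The cells occupied by nodes form a tree, with one node in each leaf. Let $D_\ell(x)$ be the level-$\ell$ cell containing $x$.

Two cells of the same level are *near* if their row indices and their column indices each differ by at most $K$. Two occupied cells are *partners* if they are not near but their parents are.

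Parents of near cells are near, and distinct leaves are not near. Hence the cells of two distinct nodes are partners at exactly one level, and they are near exactly at the higher levels. A cell has $O(K^2)$ partners.

Put $\hat G(D,D')=\operatorname{dist}(D,D')^{-\alpha}$. If $D,D'$ have level $\ell$ and are not near, their distance is at least $K2^\ell$. For $x\in D$ and $y\in D'$, this gives
$$|x-y|^{-\alpha}\le\hat G(D,D')\le(1+\varepsilon)|x-y|^{-\alpha}.\tag{3}$$
If they are partners, then also $|x-y|\le6K2^\ell$.

The *routing graph* has vertices $D^\uparrow$ and $D^\downarrow$ for each occupied cell $D$. For each child $D$ of $C$, it has *tree arcs* $D^\uparrow\to C^\uparrow$ and $C^\downarrow\to D^\downarrow$. For each ordered pair of partners, it has a *cross arc* $D^\uparrow\to D'^\downarrow$. The graph is acyclic. For distinct nodes $x,y$, it has exactly one path from $D_0(x)^\uparrow$ to $D_0(y)^\downarrow$, called the *route* from $x$ to $y$. A route has fewer than $2H$ arcs.

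We will ignore mobiles that are too close to grid lines. In the unshifted tree, mark in every nonleaf cell containing mobiles a child with the most mobiles. Following the marks from a cell leads to a mobile, called its *focus*. Let $d_\ell(i)$ be the sup-norm distance from mobile $i$ to the focus of its unshifted level-$\ell$ cell. Put
$$m=\Big\lceil\frac{8(1+4\log_2M)}{\varepsilon}\Big\rceil,\qquad t_\ell(i)=\frac{2^\ell}{m}\Big(\sqrt{d_\ell(i)/2^\ell}+\frac1H\Big).$$
After a shift, mobile $i$ is *live* if, for every $\ell<H$, its distance from the level-$\ell$ grid lines exceeds $t_\ell(i)$. A cell is live if it contains a live mobile.

**Proposition 2:** Under a uniformly random shift, a node is within distance $t$ of a grid line of level $\ell<H$ with probability at most $4t/2^\ell+2/\kappa$. Each mobile is live with probability at least $1-\varepsilon$.

*Proof:* See Appendix II. ■

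### C. Discrete Plans

Put
$$q_0=\frac{\varepsilon\min\{P_T,N_{\min}\}}{B+M},\qquad Z=\lceil M/\varepsilon\rceil,\qquad P^+=(1+8\varepsilon)P_T .$$
A *size* is a number $q_0(1+\varepsilon)^j$ with $j\in\mathbb Z$. A *mode* is a triple $(q^1,q^2,q^3)$ of sizes, each at least $q_0$, whose sum $Q$ is at most $P^+$.

A *plan* gives modes to some base-stations, called *active*. It serves each selected mobile from an active base-station in one of two ways.

- A *direct* link has a vector $z_i\in\{0,\dots,Z\}^2$ and power $P_i=(z_i^1q^1+z_i^2q^2)/Z$. The vectors at one base-station sum to at most $(Z,Z)$.
- An *anonymous* link has a size $P_i\ge q_0$ as its power. These powers sum to at most $q^3$ at each base-station.

In a plan, $Q_h$ denotes the sum of the mode of $h$. Let $I_i=\sum_gG_{ig}Q_g$ over the active base-stations, omitting $h(i)$ if the link is direct. The *nominal SINR* of a direct link is (1) with $J_i=I_i$. That of an anonymous link is $G_{i,h(i)}P_i/(I_i+N_i)$. The *value* of the plan is the sum of the utilities at the nominal SINRs.

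**Proposition 3:** Let $Y$ be feasible for (A) or (S). Designate any set of its weak links as anonymous and all other links as direct. There is a plan with these links whose value is at least $(1-O(\varepsilon))U(Y)$ and which satisfies the same power constraint with $(1+6\varepsilon)P_T$ in place of $P_T$.

*Proof:* See Appendix III. ■

### D. The Allocation Algorithm

The algorithm has a parameter $k$. Put
$$c=\lceil\log_2(48K/\varepsilon)\rceil,\quad \eta=\frac{\varepsilon}{2H},\quad k'=k+(2K+1)^24^{c+1}(k+1+3^\alpha).$$
Let $\beta$ be the largest integer power of $1+\varepsilon$ with $\beta2^\alpha\le\varepsilon/K^2$.

Each active base-station $h$ will have a *rank* $r_h\in\{1,\dots,H+1\}$. If $r_h<H$, its *zone* is the union of all level-$r_h$ cells near $D_{r_h}(y_h)$, occupied or not. Otherwise its zone is the root. The base-station is tracked individually inside its zone, and only through sums of powers outside it.

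A pair of partners *crosses* a cell $C$ if its level is at most that of $C$ and exactly one of its members lies in $C$. A pair, or its cross arc, is *short* if its members have a common ancestor at most $c$ levels above them.

Anonymous links are represented by *slots* that travel from base-stations to mobiles in the routing graph. A slot starts with a size in $[q_0,P^+]$ and keeps it on tree arcs. It may use a cross arc only if that arc is short. On arriving over the cross arc of $(D,D')$, its size $p$ becomes the largest size not exceeding $p\hat G(D,D')/(1+\varepsilon)$.

A *tally* for an arc gives the number of slots of each possible size on it. Each count must be at most $M$, and either zero or of the form $\lceil(1+\eta)^j\rceil$ for an integer $j\ge0$.

A *state* of an occupied cell $C$ of level $\ell$ consists of the following data.

1. A list $E(C)$ of at most $k'$ base-stations, each with a mode, a rank, and a quota $z_h(C)\in\{0,\dots,Z\}^2$.
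2. Numbers $\mu(C)$ and $\phi(C)$, each zero or an integer power of $1+\eta$.
3. A *label* $\lambda(C)$, and a label $\lambda(D')$ for each pair of partners $(D,D')$ that crosses $C$ with $D$ live. Let $\mathcal T(C)$ consist of these labeled cells and their ancestors up to level $\ell$. The labels must extend to $\mathcal T(C)$ so that each is zero or an integer power of $1+\varepsilon$, and so that every member $D$ below level $\ell$ satisfies
$$\beta\lambda(\text{parent of }D)\le\lambda(D)\le\lambda(\text{parent of }D).\tag{4}$$
4. Tallies for the two tree arcs between $C$ and its parent, and for the arcs of the short pairs crossing $C$.

Nonzero numbers in items 2 and 3 are confined to within a factor $2^{O(n_0)}$ of $P_T$, with a constant large enough for the construction in Appendix V.

A *certificate* gives a state to every occupied cell, subject to the rules below. Here $C$ has level $\ell$, and $D$ ranges over its occupied children.

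- **R1.** The mode and rank of a base-station, the label of a cell, and the tally of an arc agree wherever they occur among $C$ and its children.
- **R2.** If $h\in E(D)\setminus E(C)$, the zone of $h$ lies in $D$. If $h\in E(C)$ and $y_h\in D$, then $h\in E(D)$.
- **R3.** For $h\in E(C)$, its quotas in the children sum to at most $z_h(C)$.
- **R4.** We have
$$\lambda(C)\ge\mu(C)\ge\sum_D\mu(D)+\sum_{h\in E(C):\,y_h\in C,\ r_h=\ell}Q_h .$$
- **R5.** For every live child $D$,
$$\phi(D)\ge\phi(C)+\sum_{D'\text{ partner of }D}\hat G(D,D')\lambda(D')+\sum_h\frac{Q_h}{\operatorname{dist}(y_h,D)^\alpha}.$$
The last sum is over those $h\in E(C)\setminus E(D)$ whose zones meet $D$. We call its terms *charges*.
- **R6.** If $C$ is not a leaf, then at each of $C^\uparrow$ and $C^\downarrow$, no more slots of any size leave than arrive. A leaf may emit slots only if it contains and lists a base-station. Their total size is then at most the $q^3$ of that base-station.
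- **R7.** For problem (S), $\mu(\text{root})$ plus the powers of the base-stations of rank $H+1$ listed at the root is at most $P^+$.

The leaf $C$ of a live mobile $i$ earns a reward in two cases.

- If $E(C)=\{h\}$, it earns the utility of a direct link to $h$ with $z_i=z_h(C)$, using $\phi(C)$ in place of $I_i$.
- If $E(C)=\emptyset$ and a slot arrives, it earns $u_i(s/(\phi(C)+N_i))$, where $s$ is the largest arriving size.

All other rewards are zero. Each rule involves one cell and at most four children. A bottom-up dynamic program therefore finds a certificate of maximum total reward by examining all combinations of at most five states at each cell. The algorithm does this for all $\kappa$ shifts and keeps the best certificate.

## IV. Study of the Allocation Algorithm

We first show that rewards can be realized.

**Proposition 4:** From a certificate with reward $V$, one can construct in polynomial time a feasible allocation with throughput at least $V/(1+8\varepsilon)$.

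*Proof:* See Appendix IV. ■

Conversely, certificates capture almost all the value of a plan.

**Proposition 5:** Suppose that a plan has value $V$, has $k$-local direct links, and satisfies the power constraint with limit $(1+6\varepsilon)P_T$. For some shift, there is a certificate with reward at least $(1-O(\varepsilon))V$. If the plan has no anonymous links, all tallies can be zero.

*Proof:* See Appendix V. ■

It remains to count the states.

**Proposition 6:** A cell has $n_0^{O(1)}$ states with zero tallies and $n^{O(\log\log n)}$ states in all. They can be listed within the same time bounds.

*Proof:* See Appendix VI. ■

*Proof of Theorem 1:* Run the algorithm with $k=k_0$. Given any feasible allocation, designate its strong links as direct and its weak links as anonymous. Propositions 1(b), 3, 5, and 4 give the approximation ratio. Proposition 6 gives the time. ■

*Remark 2:* With zero tallies, the algorithm runs in polynomial time for (A) as well, and it competes with every $k$-local allocation. Fix $\tau>0$ and take $k=2+2\cdot3^\alpha/\tau$. By the proof of Proposition 1(b), this covers all allocations that obey the pilot-strength rule $G_{i,h(i)}Q_{h(i)}\ge\tau J_i$.

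## V. Base-Station Assignment

Under a shared budget, anonymous links are unnecessary.

**Theorem 3 (Localization):** For fixed $\alpha$ and small $\varepsilon>0$, there is $k=(1/\varepsilon)^{O(1/\varepsilon^2)}$ with the following property. In the model of Section II, every allocation $Y$ can be replaced by a $k$-local allocation that uses no more total power and has throughput at least $(1-\varepsilon)U(Y)$.

*Proof:* See Appendix VII. ■

The number $k$ does not depend on the network, the noise, or the rate limits. The replacement may concentrate power on a few base-stations, which is why we use it only for (S).

*Proof of Theorem 2:* Run the algorithm with zero tallies and the $k$ of Theorem 3. Replace any feasible allocation by a $k$-local one, and designate all its links as direct. Propositions 3–6 give the result. ■

Prescribing the assignment removes a decision, but it makes the problem harder to approximate.

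**Proposition 7:** Let $\alpha=4$ and $f_i(\gamma)=1-e^{-\gamma}$, and suppose that each mobile may use only one prescribed base-station. There is an absolute constant $\varepsilon_0>0$ such that, with data encoded in binary, it is NP-hard to achieve a fraction $1-\varepsilon_0$ of the optimum in either (A) or (S).

*Proof:* See Appendix VIII. ■

## VI. Conclusion

In planar CDMA downlinks with power-law path loss and free assignment, powers, rates, and base-stations can be chosen jointly to within any fixed relative error. The time is polynomial under a shared power budget and $n^{O(\log\log n)}$ under individual limits.

The algorithms are centralized and their exponents are large, so they are not practical substitutes for the pricing scheme of [1]. We have not obtained polynomial time for (A) in general, and the proofs do not cover shadowing.

## Appendix I: Proof of Proposition 1

(a) Monotonicity is inherited from $f_i$. If rate $R$ is optimal at SINR $\sigma$, then rate $tR$ gives throughput $tu_i(\sigma)$ at SINR $t\sigma$. By (1), multiplying all powers by $t$ multiplies each SINR by at least $t$.

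(b) Fix a square of side $s$, and consider the strong links of length at least $s$.

Suppose that $p$ base-stations in the square have such links. Take the one with the least $Q_h$, and one such link of it, of length $l$. The mobile of this link is within $3l$ of the other $p-1$ base-stations. Thus
$$Q_hl^{-\alpha}\ge\varepsilon(p-1)Q_h(3l)^{-\alpha},$$
which gives $p\le1+3^\alpha/\varepsilon$.

Next, suppose that $p$ base-stations have such links to mobiles in the square. Choose one link, of length $l_g$, for each of them, and let $h$ minimize $Q_hl_h^{-\alpha}$. The chosen mobile of $h$ is within $3l_g$ of each $y_g$. Its intercell interference is at least $(p-1)3^{-\alpha}Q_hl_h^{-\alpha}$, so $p$ has the same bound. Adding the two bounds proves the claim.

## Appendix II: Proof of Proposition 2

Since $\kappa$ is odd, the shift modulo $2^\ell$ is uniform on $\kappa$ equally spaced values. One coordinate is therefore within $t$ of a multiple of $2^\ell$ with probability at most $2t/2^\ell+1/\kappa$. A union bound over the two coordinates gives the first claim.

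Call level $j$ *light* for mobile $i$ if its unshifted level-$(j-1)$ cell is unmarked. The number of mobiles at least halves on passing to an unmarked child, so there are at most $\log_2M$ light levels.

If no light level is at most $\ell$, then $d_\ell(i)=0$. Otherwise $d_\ell(i)\le2^j$, where $j$ is the greatest such level. Hence
$$\sum_\ell\sqrt{d_\ell(i)/2^\ell}\le\frac{\log_2M}{1-2^{-1/2}}\le4\log_2M .$$
The probability that $i$ is not live is at most $4(1+4\log_2M)/m+2H/\kappa\le\varepsilon$.

## Appendix III: Proof of Proposition 3

Let $[x]$ be the least size that is at least $\max\{x,q_0\}$. Then $[x]\le(1+\varepsilon)x+q_0$.

Consider a base-station $h$ that serves $M_h\ge1$ mobiles. Let $a$ be its largest direct power, or zero if it has none. Let $b$ be the sum of its other direct powers. Give each anonymous link the power $[P_i]$, and set
$$q^1=[a],\qquad q^2=[b],\qquad q^3=\Big[\sum_{i\text{ anonymous}}[P_i]\Big].$$
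Give one largest direct link the vector $(Z,0)$. Give every other direct link the vector $(0,\lceil(Z-M)P_i/b\rceil)$. These vectors sum to at most $(Z,Z)$.

Use primes for the new powers. Then
$$P_i'\ge(1-\varepsilon)P_i,\qquad Q_h'\le(1+\varepsilon)^2Q_h+e_h,\qquad e_h=(3+2M_h)q_0 .$$
Since $\sum_he_h\le3\varepsilon\min\{P_T,N_{\min}\}$, the power constraint holds as stated.

For the largest direct link,
$$Q_h'-P_i'=q^2+q^3\le(1+\varepsilon)^2(Q_h-P_i)+e_h .$$
Every other direct link has $P_i\le Q_h/2$, and so
$$Q_h'-P_i'\le(1+3\varepsilon)Q_h-(1-\varepsilon)P_i+e_h\le(1+7\varepsilon)(Q_h-P_i)+e_h .$$
Gains are at most one, so the terms $e_h$ add at most $3\varepsilon N_i$ to any denominator. Each direct link thus keeps a fraction $1-O(\varepsilon)$ of its SINR. By (2), so does each anonymous link. Proposition 1(a) completes the proof.

## Appendix IV: Proof of Proposition 4

Call a base-station $h$ active if it occurs in some list. Consider a cell that lists $h$ while its parent does not, or the root if it lists $h$. By R2, this cell contains the zone of $h$, and every cell below it on the path to $y_h$ lists $h$. There is therefore exactly one such cell, which we call the *home* of $h$.

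The cells listing $h$ form a subtree rooted at its home. By R1, $h$ has one mode and one rank. By R3, its direct links respect the budget $(Z,Z)$.

The cells crossed by a pair of partners form two upward paths that start at the partners and end at siblings. Thus R1 makes all copies of a label or tally agree.

If $r_h\le H$, the cell $D_{r_h}(y_h)$ lies in the home of $h$ and so lists $h$. Induction with R4 gives, for $C$ of level $\ell$,
$$\lambda(C)\ge\mu(C)\ge\sum_{h\text{ active}:\ y_h\in C,\ r_h\le\ell}Q_h.\tag{5}$$

Let $i$ be live, and let $g$ be an active base-station not listed at its leaf. There are two cases.

- If $x_i$ is outside the zone of $g$, their cells are partners at a level at least $r_g$. By (3), (5), and R5, a label term accounts for at least $G_{ig}Q_g$.
- If $x_i$ is inside the zone, then it is inside the home of $g$. So $g$ leaves the list somewhere on the path to $x_i$, which creates a charge of at least $G_{ig}Q_g$.

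Hence $\phi\ge I_i$ at every rewarded leaf.

By R6, the outgoing slots at the vertices of nonleaf cells can be matched to distinct incoming slots of the same size. Trace back the slot used by each anonymously rewarded mobile. We reach distinct slots emitted by active base-stations. If the slot of mobile $i$ leaves $h$ with size $p$ and arrives with size $s$, then $G_{ih}p\ge s$ by (3). Serve $i$ from $h$ with power $p$.

We now have a plan whose value is at least the reward. Its actual total powers are at most the sums of the modes, and $\theta\le1$. Its actual SINRs are therefore at least the nominal ones.

The power constraint holds with limit $P^+$. For (A), this follows from the definition of a mode. For (S), it follows from (5) and R7, since every base-station of rank $H+1$ is listed at the root. Divide all powers by $1+8\varepsilon$ and apply Proposition 1(a).

## Appendix V: Proof of Proposition 5

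Throughout, $Q_h$ and $I_i$ refer to the given plan.

*Step 1: Ranks.* If an active $h$ has no direct link, set $r_h=1$. Otherwise set
$$\rho_h=\max_i\max\{|x_i-y_h|,\ (Q_h/I_i)^{1/\alpha}\},\qquad r_h=\min\{H+1,\lceil\log_2\rho_h\rceil\},$$
where $i$ ranges over the direct mobiles of $h$, and $\rho_h=\infty$ is allowed. These mobiles lie in the zone of $h$.

We claim that a square of side $s=2^{j-1}$ contains at most $k+1+3^\alpha$ base-stations of rank at least $j$. For $j\le1$, it contains at most one node. For $j\ge2$, the base-stations in question have $\rho_h>s$. At most $k$ of them have a direct link of length at least $s$.

Each of the remaining $p$ has a direct mobile within distance $s$ for which $I_i<Q_hs^{-\alpha}$. For the one with the least power, this mobile also satisfies $I_i\ge(p-1)Q_h(3s)^{-\alpha}$. Thus $p\le1+3^\alpha$, which proves the claim.

*Step 2: Choice of shift.* Let the home of $h$ be its cell of level $\min\{r_h+c,H\}$. Say that $h$ *survives* if its home contains its zone. Failure requires that $r_h+c<H$ and that $y_h$ be within $(K+1)2^{r_h}$ of a grid line of that level. By Proposition 2, this has probability at most $\varepsilon$.

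Consider an anonymous link of length $d$. Its cross arc has level at least $\ell_0=\max\{0,\lceil\log_2(d/(6K))\rceil\}$. If the arc is not short, then $\ell_0+c<H$ and the endpoints lie in different cells of level $\ell_0+c$. This has probability at most $24K2^{-c}+2/\kappa\le\varepsilon$.

*Retain* a link if its mobile is live, its base-station survives, and, when it is anonymous, its cross arc is short. Some shift retains links of total value at least $(1-3\varepsilon)V$. Fix this shift.

*Step 3: Lists.* For $C$ of level $\ell$, put a surviving $h$ in $E(C)$ if all of the following hold:

- $C$ lies in the home of $h$;
- $C$ meets the zone of $h$;
- $C$ is near $D_\ell(y_h)$ or contains a retained direct mobile of $h$.

Let $z_h(C)$ be the sum of the vectors of the retained direct mobiles of $h$ in $C$. The three conditions pass from a cell to its parent until the home is reached. They also pass to the child containing $y_h$. Thus R2 and R3 hold. The leaf of a retained direct mobile lists only its server, and the leaf of an anonymous mobile has an empty list.

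A listed base-station has rank at least $\ell-c$. Those whose cells are near $C$ are covered by $(2K+1)^24^{c+1}$ squares of side $2^{\ell-c-1}$, to which Step 1 applies. Each of the others has a direct link of length at least $2^\ell$ that ends in $C$, so there are at most $k$ of them. Hence $|E(C)|\le k'$.

*Step 4: Numbers and labels.* Let $\mu^0(C)$ be the right side of (5), taken over the surviving base-stations. Define $\mu$ from the leaves upward as the least permitted values satisfying the second inequality of R4. Then
$$\mu(C)\le(1+\eta)^H\mu^0(C)\le(1+\varepsilon)\mu^0(C).$$
This implies R7, since $(1+\varepsilon)(1+6\varepsilon)\le1+8\varepsilon$.

Let $\bar\mu$ be $\mu$ rounded up to a power of $1+\varepsilon$, with zero unchanged. Write $D^{(j)}$ for the $j$th ancestor of $D$, and set
$$\lambda(D)=\max_{j\ge0}\beta^j\bar\mu(D^{(j)})\le(1+\varepsilon)^2\sum_{j\ge0}\beta^j\mu^0(D^{(j)}).\tag{6}$$
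Since $\bar\mu$ is nondecreasing toward the root, these labels satisfy (4) and R4.

Set $\phi=0$ at the root and at the cells that are not live. Elsewhere, take the least permitted values satisfying R5. These roundings cost a factor of at most $1+\varepsilon$ along any path.

*Step 5: Accuracy.* Fix a retained mobile $i$. We show that its leaf has
$$\phi\le(1+O(\varepsilon))I_i.\tag{7}$$

Suppose that $g$ is charged at a cell $D\ni x_i$ of level $\ell$. This happens at most once on the path, and $g$ is not the direct server of $i$. The cell $D$ meets the zone of $g$ but is not near $D_\ell(y_g)$. Hence $\ell<r_g$, and $D$ lies inside the zone. By (3), the charge is at most $(1+\varepsilon)G_{ig}Q_g$.

Now insert (6) into the label terms of R5. The terms with $j=0$ count a base-station at most once, and only if $x_i$ is outside its zone. They therefore count neither a charged base-station nor the direct server. Together with the charges, they contribute at most $(1+O(\varepsilon))I_i$.

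For $j\ge1$, the $j$th ancestor of a partner of $D_\ell(x_i)$ is near $D_{\ell+j}(x_i)$. It lies within distance $3K2^{\ell+j}$ of $x_i$. Let $T_l$ be the total power of the surviving base-stations of rank at most $l$ within distance $3K2^l$ of $x_i$. At level $\ell$ there are $O(K^2)$ partners, each with $\hat G\le(K2^\ell)^{-\alpha}$. The terms with $j\ge1$ thus total at most
$$O(K^2)\sum_{j\ge1}(\beta2^\alpha)^j\sum_{l\le H}\frac{T_l}{(K2^l)^\alpha}.\tag{8}$$

In the last sum, the contribution of each base-station is a geometric series. For $g$ other than the direct server, it is at most $3^\alpha G_{ig}Q_g/(1-2^{-\alpha})$. The direct server $h$ occurs only if $r_h\le H$. In that case $2^{r_h}\ge\rho_h$, and its contribution is at most
$$\frac{Q_h\rho_h^{-\alpha}}{1-2^{-\alpha}}\le\frac{I_i}{1-2^{-\alpha}} .$$
The last sum is therefore $O(I_i)$. By the choice of $\beta$, (8) is $O(\varepsilon I_i)$. This proves (7).

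All distances used in R5 lie between $1$ and $2^{H+1}$, and every nonzero label is at least $\beta^Hq_0$. So all the numbers constructed are in the permitted range.

*Step 6: Tallies.* For each retained anonymous link, send a slot of size $P_i$ along the route from its base-station to its mobile. Process the arcs in topological order. On each arc and for each size, round the number of remaining slots down to a permitted count by discarding the links of least value. Record this count as the tally, and leave earlier tallies unchanged. Then R6 holds.

A rounding discards at most a fraction $\eta$ of the slots concerned, and hence at most that fraction of their value. A route has fewer than $2H$ arcs, so the total loss is at most $\varepsilon V$. By (3), every slot that is not discarded arrives with size at least $G_{i,h(i)}P_i/(1+\varepsilon)^2$.

All data were defined globally, so R1 holds. By (7) and Proposition 1(a), the reward is at least $(1-O(\varepsilon))V$.

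## Appendix VI: Proof of Proposition 6

Items 1 and 2 of a state have $n_0^{O(1)}$ possible values, since $k'$ is constant.

For item 3, we show that $|\mathcal T(C)|=O(m+\log H)=O(\log n_0)$. No pair crosses the root, so let $C$ have level $\ell<H$. Let $A\ne C$ be a member of $\mathcal T(C)$ of level $j$, and put $w=2^{j-\ell}$.

The cell $A$ contains one member of a crossing pair whose other member is live. Hence some live mobile $i$ is within $6K2^j$ of both $A$ and the boundary of $C$. The definition of a live mobile gives
$$\sqrt{d_\ell(i)/2^\ell}+1/H<6Kmw.\tag{9}$$

Since $A$ is within $O(2^j)$ of the boundary of $C$, there are $O(1/w)$ choices for it at level $j$. The levels with $w\ge1/(6Km)$ therefore contribute $O(m)$ cells.

For the other levels, (9) gives $w>1/(6KmH)$ and $d_\ell(i)<2^\ell(6Kmw)^2$. The mobile lies in one of $O(1)$ unshifted level-$\ell$ cells, so there are $O(1)$ possible foci. The cell $A$ is within $O(2^j+2^\ell m^2w^2)$ of one of these foci, and within $O(2^j)$ of the boundary of $C$. This leaves $O(1+m^2w)$ choices. Summing over the dyadic $w$ between $1/(6KmH)$ and $1/(6Km)$ gives $O(\log H+m)$.

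The forest $\mathcal T(C)$ has $O(1)$ roots, each with $O(n_0)$ possible labels. By (4), every other label has $O(1)$ possible values once its parent's label is known. Item 3 thus has $n_0^{O(1)}$ possible values, which can be listed from the roots downward.

A short pair crossing $C$ has level greater than $\ell-c$, so a state contains $O(1)$ tallies. There are $O(\log n)$ possible sizes and $O(H\log(2M))=O(\log^2n)$ permitted counts. Item 4 has $(\log n)^{O(\log n)}=n^{O(\log\log n)}$ possible values.

## Appendix VII: Proof of Theorem 3

We keep the strong links of $Y$ and reassign the weak ones at random. It suffices to prove a loss of $O(\varepsilon)$. Put
$$L=\lceil\varepsilon^{-2}\rceil,\qquad t_j=\lceil\varepsilon^{-4}\rceil^j\quad(1\le j\le L),\qquad\delta=\varepsilon^5/t_L .$$

*Step 1: Parcels.* Give each tree arc $e$ the multiplier $\xi_e=1$, and each cross arc the multiplier $\xi_e=1/\hat G(D,D')$.

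Each mobile $i$ with a weak link sends a *parcel* along the route from $x_i$ to $y_{h(i)}$. The mass of the parcel is multiplied by $\xi_e$ on each arc $e$. Choose its initial mass so that its final mass is $P_i$.

Suppose that the parcel is redirected to any base-station, and that its final mass there is used as the power for mobile $i$. By (3), the received signal is at least $1/(1+\varepsilon)$ times the original signal.

Let $w_i(v)$ be the mass of parcel $i$ at a vertex $v$ of its original route, and zero at other vertices. Let $\Lambda(v)=\sum_iw_i(v)$. Call the vertices $D_0(y_h)^\downarrow$ *terminals*, and identify them with the base-stations.

Parcel $i$ is *released* at the first nonterminal vertex $v_i$ of its route where $w_i(v_i)\le\delta\Lambda(v_i)$, if there is one. Parcels that are never released keep their links and powers.

*Step 2: Random maps.* Put $\hat w_i(v)=(1+\varepsilon)w_i(v)$ from the release vertex onward, and $\hat w_i(v)=\varepsilon w_i(v)$ otherwise. Then
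$$\Phi(v):=\sum_i\hat w_i(v)\ge\varepsilon\Lambda(v).$$
For an arc $e$ leaving a vertex $v$ with $\Phi(v)>0$, let $\pi_e$ be the fraction of $\Phi(v)$ due to parcels whose original routes use $e$. Put $\pi_e=0$ on all other arcs. By construction,
$$\Phi(v')\ge\sum_{e=(v,v')}\Phi(v)\pi_e\xi_e+\sum_{i:v_i=v'}w_i(v').\tag{10}$$
At a terminal $h$, $\Phi(h)$ equals the original power of its released parcels plus $\varepsilon$ times the power of all its weak links.

A *map* chooses one outgoing arc at each nonterminal vertex with $\Phi>0$, independently and with probabilities $\pi_e$. Following a map from any such vertex leads to a terminal.

Choose $j$ uniformly from $\{1,\dots,L\}$, and draw $t=t_j$ independent maps. Each released parcel independently picks one of these maps uniformly and follows it from $v_i$. This defines an allocation $Y'$, with base-stations $h'(i)$ and powers $P_i'$.

*Step 3: Locality.* At a nonterminal vertex, fewer than $1/\delta$ passing parcels are still unreleased. All other passing parcels follow one of the $t$ maps. Hence the parcels through any vertex end at no more than $t+1/\delta$ base-stations.

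Take a square of side $s$, and put $\ell_0=\max\{0,\lceil\log_2(s/(6K))\rceil\}$. The route of a link of length at least $s$ passes through both $D_{\ell_0}(x_i)^\uparrow$ and $D_{\ell_0}(y_{h'(i)})^\downarrow$. The square meets at most $(6K+2)^2$ cells of level $\ell_0$. Including the strong links of $Y$, we find that $Y'$ is always $k$-local for
$$k=k_0+2(6K+2)^2(t_L+1/\delta)=(1/\varepsilon)^{O(1/\varepsilon^2)}.$$

*Step 4: Interference.* We need the following estimate.

**Lemma 1:** For any weights $a_h\ge0$, let
$$T=\sum_ha_h\Phi(h),\qquad X=\sum_{i\text{ released}}a_{h'(i)}P_i' .$$
Then $\Pr\{X>(1+3\varepsilon)T\}\le5\varepsilon$.

*Proof:* Let $X_{ib}$ be the contribution that parcel $i$ would make if it followed map $b$, and let $S_b=\sum_iX_{ib}$. The choice of a map at a vertex is independent of the mass that reaches that vertex. Induction with (10) thus shows that, if all released parcels follow one map, their expected mass at $v$ is at most $\Phi(v)$. Hence $\mathbb ES_b\le T$.

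The case $T=0$ is trivial, so normalize $T=1$. Given $j$, the $S_b$ are independent, and their common law does not depend on $j$.

We first bound the average $\bar S=t^{-1}\sum_bS_b$ by splitting its terms into three ranges.

- By Markov's inequality and a union bound, some $S_b$ exceeds $t/\varepsilon$ with probability at most $\varepsilon$.
- Given $j$, the terms with $S_b\le\varepsilon^3t$ contribute mean at most $1$ and variance at most $\varepsilon^3$ to $\bar S$. Their contribution exceeds $1+\varepsilon$ with probability at most $\varepsilon$.
- The intervals $(\varepsilon^3t_j,\,t_j/\varepsilon]$ are disjoint for different $j$. Averaged over $j$, the remaining terms contribute at most $1/L\le\varepsilon^2$ in expectation. Their contribution exceeds $\varepsilon$ with probability at most $\varepsilon$.

Therefore
$$\Pr\{\bar S>1+2\varepsilon\}\le3\varepsilon.\tag{11}$$

We next show that the individual contributions are small. For a path $\omega$ from a vertex $v$ to a terminal $h$, let $\pi(\omega)$ and $\xi(\omega)$ be the products of $\pi_e$ and $\xi_e$ over its arcs. Paths of length zero are allowed. Call $\omega$ *heavy* if
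$$a_h\Phi(v)\xi(\omega)>\varepsilon^4/\delta .$$
We have $\Phi(v_i)\ge\varepsilon w_i(v_i)/\delta$. So if $X_{ib}>\varepsilon^3$, the path from $v_i$ in map $b$ is heavy. That map then contains a *minimal* heavy path, meaning one with no heavy proper suffix.

Consider any family of paths ending at $h$ in which no path is a proper suffix of another. Writing $v_\omega$ for the start of $\omega$, we have
$$\sum_\omega\Phi(v_\omega)\pi(\omega)\xi(\omega)\le\Phi(h).\tag{12}$$
Indeed, delete the first arc of each longest path and merge duplicates. By (10), the sum does not decrease, and the suffix condition is preserved. Repeating this leaves only the path of length zero at $h$.

A map contains $\omega$ with probability $\pi(\omega)$. Apply (12) to the minimal heavy paths ending at each terminal. The probability that a given map contains a heavy path is at most
$$\sum_{\omega\text{ minimal heavy}}\pi(\omega)\le\frac{\delta}{\varepsilon^4}\sum_ha_h\Phi(h)=\frac{\varepsilon}{t_L}.$$
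With probability at least $1-\varepsilon$, therefore, every $X_{ib}$ is at most $\varepsilon^3$.

Finally, condition on $j$ and the maps, and omit from $X$ all terms greater than $\varepsilon^3$. The result is a sum of independent terms, with mean at most $\bar S$ and variance at most $\varepsilon^3\bar S$. By Chebyshev's inequality, it exceeds $\bar S+\varepsilon$ with unconditional probability at most $\varepsilon\,\mathbb E\bar S\le\varepsilon$. Together with (11), this proves the lemma. ■

*Step 5: Throughput.* If the link of mobile $i$ is strong in $Y$, apply the lemma with $a_g=G_{ig}$ for $g\ne h(i)$ and $a_{h(i)}=\theta G_{i,h(i)}$. Then $T$ is the original interference from the released links plus $\varepsilon$ times that from all weak links. Except with probability $5\varepsilon$, the total interference at $i$ grows by a factor of at most $(1+3\varepsilon)(1+\varepsilon)$.

If the link is weak in $Y$, take $a_g=G_{ig}$ for all $g$. The same bound then holds for the total power received at $x_i$. This power bounds the new interference from above, whichever base-station serves $i$. By (2), the new interference is at most $(1+O(\varepsilon))J_i$.

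Taking $a_g=1$ gives the same bound for the total transmitted power. Let $\mathcal E$ be the event that this last bound holds.

For each selected mobile, with probability at least $1-10\varepsilon$, the event $\mathcal E$ occurs and the mobile keeps a fraction $1-O(\varepsilon)$ of its SINR. Proposition 1(a) gives
$$\mathbb E\big[U(Y')\mathbf 1_{\mathcal E}\big]\ge(1-O(\varepsilon))U(Y).$$
Choose an outcome in $\mathcal E$ that attains this bound, and divide its powers by $(1+3\varepsilon)(1+\varepsilon)$. The resulting allocation has the required properties.

## Appendix VIII: Proof of Proposition 7

The maximum acyclic subgraph problem asks for a largest acyclic set of arcs in a directed graph. It is NP-hard to approximate within some constant factor below one [17].

Take a loopless directed graph with vertices $1,\dots,\nu$ and arcs $1,\dots,a$. Its optimum $a^*$ is at least $a/2$. Fix a small rational $\varepsilon>0$, and set
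$$A=\lceil a(2a\nu)^4/\varepsilon^2\rceil,\qquad L=2aA^{\nu+1},\qquad W=\varepsilon\Big(\frac{L}{2a}\Big)^4 .$$
For an arc $e=(s,t)$, place a base-station at $(sL,a+e)$ and its only permitted mobile at $(tL,e)$. Put $R_e^{\max}=1$, $N_e=L^{-4}$, and $P_T=a$. All these numbers have polynomial length. Every link has length between $L$ and $\nu L$. Writing $\gamma_e=W\sigma_e$, we have
$$1-\exp(-\gamma_e)\le u_e(\sigma_e)\le\min\{1,\gamma_e\}.$$

Suppose that arcs $e$ and $e'$ are both served, and that $e'$ leaves the head of $e$. The base-station of $e'$ is within $2a$ of the mobile of $e$, so $\gamma_e\le\varepsilon Q_e/Q_{e'}$. Multiplying these inequalities around a directed cycle shows that the set $F=\{e:\gamma_e>\varepsilon\}$ is acyclic. The throughput is at most $|F|+\varepsilon a$.

Conversely, take an optimal acyclic set and a topological numbering $p$ of the vertices by $1,\dots,\nu$. Serve each arc $e=(s,t)$ of this set with power $Q_e=A^{-p(s)}$. This is feasible for both (A) and (S).

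At the mobile of $e$, an active base-station whose arc leaves $t$ contributes at most $Q_e/A$. Every other interferer, and the noise, contributes at most $L^{-4}\le Q_e/A$. Hence
$$\gamma_e\ge\frac{\varepsilon A}{a(2a\nu)^4}\ge\frac1\varepsilon,$$
and the optimal throughput is at least $(1-\varepsilon)a^*$.

An allocation achieving a fraction $1-\varepsilon$ of the optimum therefore yields an acyclic set with
$$|F|\ge(1-\varepsilon)^2a^*-2\varepsilon a^*\ge(1-4\varepsilon)a^* .$$
For sufficiently small $\varepsilon$, finding such a set is NP-hard.
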